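# FedSDC: Server-level Correction of Client Drift for Losses with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Local training makes federated algorithms converge to the wrong point. The usual cures store state on the clients or broadcast a correction vector with the model. We show that the server can cancel this drift by itself. Our algorithm, Federated learning with Server-level Drift Correction (FedSDC), sends stateless clients one model and a few scalar hyperparameters per round, and sees only the average reply.

Suppose the losses are $L$-smooth and $\mu$-strongly convex, have $M$-Lipschitz Hessians, and have gradients uniformly within $\sigma_g$ of the global gradient. With FedProx clients, full participation and exact local gradients, FedSDC needs $\mathcal O\big(1+(M\sigma_g)^{1/4}/\sqrt\mu\big)$ rounds per digit of accuracy, regardless of $L$. When $\mu\ll\sqrt{M\sigma_g}\le L$, this is optimal at high accuracy among all zero-respecting algorithms, including stateful ones. Plain FedAvg clients attain the same rate up to logarithmic factors. For FedProx clients we also treat partial participation and convex and non-convex losses. Finally, with finite-precision replies, many clients and high dimension, no server can use client-level momentum to beat this high-accuracy rate by more than a logarithmic factor, even if all clients have the same Hessian.

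## 1 Introduction

Federated learning trains one model on data held by many clients. In FedAvg (McMahan et al., 2017) and FedProx (Li et al., 2020), the server broadcasts a model, some clients improve it locally, and the server receives the average result. Two difficulties shape the design of such methods.

**Client Drift.** When the losses differ, the fixed points of FedAvg and FedProx need not minimize the average loss (Pathak and Wainwright, 2020). A single local step per round removes the bias, but also the benefit of local training. With Nesterov acceleration it takes $\mathcal O(\sqrt{L/\mu})$ rounds per digit, and this bound does not improve as the clients become more alike.

**Stateless Clients.** In cross-device learning a client may appear only once. It cannot maintain a control variate, and under secure aggregation the server cannot maintain one for it.

Xu et al. (2021) addressed both difficulties with FedCM, which broadcasts a momentum vector that clients add to every local step. They support this design with two unproved assertions: that adaptation confined to the server cannot reduce drift, and that stateless clients must be sent something besides the model.

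We show that a server which may set the local hyperparameters can remove the effect of drift entirely while keeping the benefit of local training. After one gradient round, it can construct a starting point for which it already knows what drift-free proximal training would return. It lets the clients train from that point, measures their error, and subtracts it from the result it actually wants.

**Contributions.** All results concern smooth losses with uniformly bounded heterogeneity and regular Hessians (Assumptions 1–3). Local gradients are exact, and each reply may carry a small error.

1. We propose FedSDC. With FedProx clients, its round complexity is governed by $|\mu|+\sqrt{M\sigma_g}$ in place of $L$ when the Hessians are $M$-Lipschitz. We cover strongly convex, convex and non-convex losses, with a fresh cohort in every round (Theorem 1).
2. For strongly convex losses and full participation, we obtain the same rate up to logarithms with plain FedAvg clients. The server controls only the model and the number of local steps (Theorem 2).
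3. We prove two lower bounds for strongly convex losses at high accuracy (Theorem 3). First, no zero-respecting algorithm is faster by more than a constant in the worst case, whatever it stores or sends. Second, with finite precision, many clients and high dimension, client-level momentum gains at most a logarithmic factor under any server, even for identical Hessians.

## 2 Related works

SCAFFOLD (Karimireddy et al., 2020b) corrects drift with client state; Tovmasyan et al. (2026) analyze it under Hessian similarity. DANE (Shamir et al., 2014) and Mime (Karimireddy et al., 2020a) broadcast a global gradient, from which each client subtracts its own. If the Hessians differ by at most $\delta$, accelerated methods of this kind take $\mathcal O(1+\sqrt{\delta/\mu})$ rounds per digit (Kovalev et al., 2022; Jiang et al., 2024), matching Arjevani and Shamir (2015). Wang (2026) studies one-vector messages when the server can address a chosen client. Our server has none of these resources.

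For FedAvg itself, Charles and Konečný (2021) describe the trade-off between bias and speed on quadratics. Patel et al. (2024, 2026) analyze local SGD under second-order heterogeneity. Mangold et al. (2025) cancel the leading term of the bias by extrapolation. Hou et al. (2022) use local training as a warm start for a gradient method. To our knowledge, no earlier method restricted to FedAvg or FedProx rounds was shown to converge linearly to the exact minimizer of such heterogeneous problems at a rate free of $L$.

For FedCM, Cheng et al. (2024) remove the heterogeneity assumption under full participation, with a rate that depends on $L$. Zaccone et al. (2025) show that FedCM remains sensitive to heterogeneity under cyclic participation. Our second lower bound allows an arbitrary server on top of FedCM clients. Appendix A credits the techniques we use.

## 3 Preliminaries

### 3.1 Notations and Problem Formulation

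There are $N\ge2$ clients with twice continuously differentiable losses $f_i:\mathbb R^d\to\mathbb R$. We write $\operatorname{avg}_i$ for $\frac1N\sum_i$. The goal is to minimize $f=\operatorname{avg}_i f_i$, whose infimum is $f^*$. In the convex cases $x^*$ is a minimizer. Norms are Euclidean or spectral, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letters $c$ and $C$ denote small and large absolute constants, and $\mathcal O$ hides only absolute constants.

### 3.2 Communication Rounds

In a **round**, the server broadcasts a model $x$ and scalars $\lambda\ge0$, $0<\eta\le1/(L+\lambda)$ and $K$. It may also broadcast a vector $\Delta$. A cohort of $S$ clients is drawn uniformly without replacement, independently of the past. Each member runs

$$
y_{i,0}=x,\qquad y_{i,k+1}=y_{i,k}-\eta\big(\nabla f_i(y_{i,k})+\lambda(y_{i,k}-x)+\Delta\big). \tag{1}
$$

The server receives only the cohort average of $y_{i,K}$, with an adversarial error of norm at most $\nu$. When the local problem is strongly convex we allow $K=\infty$, meaning the limit. The error from stopping earlier can be counted in $\nu$.

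FedAvg is the case $\lambda=0$, $\Delta=0$, and FedProx is the case $\Delta=0$. FedCM is the case $\lambda=0$, with $\Delta$ a multiple of the momentum. **Our algorithms always use $\Delta=0$.**

Put $\chi=\frac{N-S}{S(N-1)}\le\frac1S$. The cohort average of fixed vectors $v_i$ has variance at most $\chi\operatorname{avg}_i\|v_i\|^2$. Averaging $b$ repetitions of a round replaces $\chi$ by $\chi/b$.

## 4 Algorithm

### 4.1 FedSDC algorithm

Fix $\lambda>0$ such that every $f_i+\frac\lambda2\|\cdot\|^2$ is strongly convex. Let $P_i(z)$ minimize $f_i+\frac\lambda2\|\cdot-z\|^2$, and define $P(z)$ likewise for $f$. The server wants $P(z)$, but a FedProx round estimates $\Pi(z)=\operatorname{avg}_iP_i(z)$. The difference $\mathcal D=\Pi-P$ is the drift.

**Lemma 1.** For every $x$, we have $P(x+\nabla f(x)/\lambda)=x$. For all $z$ and $w$,

$$
\mathcal D(z)-\mathcal D(w)=\operatorname{avg}_i\,(\lambda I+H_i)^{-1}(H_i-H)\big(P(w)-P(z)\big).
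$$

Here $H$ is the mean of $\nabla^2f$ on the segment $[P(z),P(w)]$, and $H_i$ is the mean of $\nabla^2f_i$ on $[P_i(z),P_i(w)]$.

*Proof.* The point $P(z)$ is the unique solution of $\nabla f(p)+\lambda p=\lambda z$, which gives the first claim. Subtracting these equations at $w$ and at $z$, for both $f$ and $f_i$, gives

$$
(\lambda I+H)\big(P(w)-P(z)\big)=\lambda(w-z)=(\lambda I+H_i)\big(P_i(w)-P_i(z)\big).
$$

Solve for $P_i(w)-P_i(z)$, subtract it from $P(w)-P(z)$, and average. ∎

Given a guess $x$ for $P(z)$, set $w=x+\nabla f(x)/\lambda$. Then $\mathcal D(w)=\Pi(w)-x$ is observable, and we take $\Pi(z)-\mathcal D(w)$ as the next guess. By Lemma 1, the new error is the old error multiplied by a matrix. This matrix is small if the Hessians change little, relative to $\lambda$, over the distance that clients drift. The drift itself need not be small.

Below, $\hat\Pi(z)$ averages $b$ rounds at $z$ with parameter $\lambda$ and $K=\infty$. The estimate $\hat g(x)$ averages $L(x-\text{reply})$ over $b$ FedAvg rounds with $K=1$ and $\eta=1/L$.

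> **Algorithm 1: Correct$(z)$**
> 1. Set $\pi=\hat\Pi(z)$ and $x=z$.
> 2. Repeat twice: $w=x+\hat g(x)/\lambda$, then $x\leftarrow x+\pi-\hat\Pi(w)$.
> 3. Return $x$.

> **Algorithm 2: FedSDC** (inputs $x_0,A_0,n,b$; set $v_0=x_0$)
>
> For $t=0,\dots,n-1$:
> 1. Let $a_t>0$ solve $2\lambda a_t^2=A_t+a_t$, and set $A_{t+1}=A_t+a_t$.
> 2. $z_t=(A_tx_t+a_tv_t)/A_{t+1}$.
> 3. $x_{t+1}=\text{Correct}(z_t)$.
> 4. $v_{t+1}=v_t-a_t\hat g(x_{t+1})$.

One iteration takes $6b$ rounds.

### 4.2 Discussions

The two replies that are subtracted come from independent cohorts, so no client has to return. The local updates remain biased, and the bias cancels only at the server.

FedCM behaves differently. Under full participation its momentum vanishes at every rest point. Its rest points are therefore those of FedAvg with a rescaled local learning rate.

The method has costs. The server must know bounds on the problem constants and vary the local hyperparameters between rounds. The local work and the required precision still depend on $L$.

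## 5 Convergence analysis

**Assumption 1 (Smoothness and convexity).** $\mu I\preceq\nabla^2f_i(x)\preceq LI$ for all $i$ and $x$, where $|\mu|\le L$. We allow $\mu=0$ and $\mu<0$.

**Assumption 2 (Bounded heterogeneity).** $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_g$ for all $i$ and $x$, where $\sigma_g>0$.

This is the uniform version of the mean-square assumption of Xu et al. We do not assume bounded gradients.

**Assumption 3 (Regular Hessians).** $\|\nabla^2f_i(x)-\nabla^2f(y)\|\le\delta+M\|x-y\|$ for all $i$, $x$ and $y$.

If every $\nabla^2f_i$ is $M$-Lipschitz, Assumption 2 implies Assumption 3 with $\delta=2\sqrt{M\sigma_g}$ (Lemma 2). Hessian similarity is then not an extra hypothesis.

Define

$$
\lambda_*=|\mu|+\min\big\{L,\ \delta+\sqrt{M\sigma_g}\big\}.
$$

For $\mu>0$, put $\kappa=L/\mu$ and $\Gamma=\log\big(4\sigma_g^2/(\mu\epsilon)\big)$.

**Theorem 1 (FedProx clients).** Let Assumptions 1–3 hold, let $\lambda=16\lambda_*$, and let $L\nu\le c\sigma_g$. With suitable parameters, the following numbers $T$ of rounds suffice.

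1. **Strongly convex.** Let $\mu>0$, $\epsilon\le\sigma_g^2/\mu$ and $L\nu\le c\sqrt{\mu\epsilon}$. Algorithm 2 with restarts, initialized by one FedAvg round, gives $\mathbb Ef(\hat x)-f^*\le\epsilon$ with
$$
T=\mathcal O\Big(\sqrt{\lambda_*/\mu}\;\Gamma+\frac{\chi\sigma_g^2}{\mu\epsilon}\Big).
$$
2. **General convex.** Let $\mu=0$, $\|x_0-x^*\|\le D$, $\epsilon\le\lambda_*D^2$ and $L\nu\le c\epsilon/D$. Algorithm 2 gives $\mathbb Ef(\hat x)-f^*\le\epsilon$ with
$$
T=\mathcal O\Big(\sqrt{\lambda_*D^2/\epsilon}+\frac{\chi\sigma_g^2D^2}{\epsilon^2}\Big).
$$
3. **Non-convex.** Let $f(x_0)-f^*\le F$, $\epsilon\le\lambda_*F$ and $L\nu\le c\sqrt\epsilon$. The iteration $x_{t+1}=\text{Correct}(x_t)$ gives $\frac1n\sum_{t=1}^n\mathbb E\|\nabla f(x_t)\|^2\le\epsilon$ with
$$
T=\mathcal O\Big(\frac{\lambda_*F}{\epsilon}+\frac{\chi\sigma_g^2\lambda_*F}{\epsilon^2}\Big).
$$

These are the rates of minibatch SGD, accelerated in the convex cases, with $L$ replaced by $\lambda_*$. They contain no drift term and no factor $N/S$. Under full participation $\chi=0$, and the strongly convex rate is linear.

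The proximal term is not essential.

**Theorem 2 (FedAvg clients).** Let Assumptions 1–3 hold with $\mu>0$. Let $S=N$, $\epsilon\le\sigma_g^2/\mu$ and $L\nu\le c\sqrt{\mu\epsilon/\kappa}$. There is a deterministic server that uses only rounds with $\lambda=0$, $\Delta=0$ and $\eta=1/L$, and finds $\hat x$ with $f(\hat x)-f^*\le\epsilon$ in

$$
\mathcal O\big(\sqrt{\lambda_*/\mu}\,(\Gamma+\log\kappa)^3\big)
$$

rounds.

This server builds a preconditioner from differences of FedAvg replies with $K=1,3,7,15,\dots$. Both proofs are in Appendix B.

## 6 Lower bounds

In a *zero-respecting* algorithm, clients may keep state, make any number of gradient and proximal calls to their own losses, and exchange any vectors in each round. The only restriction concerns supports. Each query, and the output, must be supported on coordinates that are nonzero in some oracle answer available to the party producing it.

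**Theorem 3.** Let $\mu>0$ and $\Gamma\ge C\log\kappa$, and let $S=N$ be even.

**(a) All zero-respecting algorithms.** Suppose $\min\{L,\sqrt{M\sigma_g}\}\ge C\mu$. In sufficiently high dimension, there are losses satisfying Assumptions 1 and 2, with $M$-Lipschitz Hessians, on which every zero-respecting algorithm needs

$$
T\ge c\sqrt{\min\{L,\sqrt{M\sigma_g}\}/\mu}\;\Gamma
$$

rounds to reach error $\epsilon$.

**(b) All servers, with client-level momentum.** Suppose $\lambda_*\ge C\mu$, $0<\nu\le\sigma_g/\mu$ and $N\ge16\sigma_g/(\mu\nu)$. Fix $R<\infty$, and let the dimension be large enough in terms of these parameters. Consider any randomized server that uses rounds (1), with $\|x\|\le R$ and $\|\Delta\|\le\mu R$, and whose output has norm at most $R$. If it guarantees expected error $\epsilon$ in $T$ rounds under Assumptions 1–3, then

$$
T\ge c\sqrt{\lambda_*/\mu}\;\frac{\Gamma}{\log\big(4\sigma_g/(\mu\nu)\big)}.
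$$

For $\delta=0$, the hard losses differ only by linear terms.

Part (a) matches Theorem 1 up to a constant. Thus client state and extra vectors do not improve the worst-case order of zero-respecting methods on this class.

At the largest tolerances $\nu$ allowed by Theorems 1 and 2, part (b) gives $\Omega(\sqrt{\lambda_*/\mu})$. So a common momentum vector saves at most a factor $\mathcal O(\Gamma)$ over FedSDC, however the server chooses it.

Part (b) also shows where extra communication does help. If the losses differ only by linear terms, then $\nabla f_i(y)-\nabla f_i(x)+\nabla f(x)=\nabla f(y)$, so a DANE client can solve the global problem after one gradient round. That gain comes from each client subtracting its own gradient. Adding the same vector at every client cannot reproduce it.

## 7 Conclusion

For smooth losses with uniformly bounded heterogeneity and Lipschitz Hessians, the server can measure and cancel client drift using averaged FedAvg or FedProx replies. For strongly convex losses, full participation and high accuracy, the resulting rate is optimal among zero-respecting algorithms, up to constants with FedProx clients and up to logarithms with FedAvg clients. We report no experiments and have not optimized the constants. Open questions include the best dependence on local gradient noise, partial participation with plain FedAvg clients, and the remaining logarithmic gaps.

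## A Additional related works

**Defect correction.** Measuring a solver's error on a nearby problem with a known solution is a classical idea (Zadunaisky, 1976; Stetter, 1978). Algorithm 1 applies it to client drift. On quadratics, its correction reduces to the DANE preconditioner applied to the proximal subproblem.

**Acceleration.** Algorithm 2 is the accelerated proximal extragradient scheme of Monteiro and Svaiter (2013), also used by Jiang et al. (2024). In Theorem 2 we bound the total inner cost through the squared outer step lengths, following an idea of Kovalev and Gasnikov (2022).

**Hard instances.** Our first instance adapts the alternating chain of Arjevani and Shamir (2015) to bounded heterogeneity. Zero-respecting algorithms and random rotations are standard tools (Woodworth and Srebro, 2016; Carmon et al., 2020). The new ingredient is the second instance, whose chain loses its stiffness as clients drift.

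## B Proofs

### B.1 Preliminary lemmas

**Lemma 2 (Landau's inequality).** If Assumption 2 holds and every $\nabla^2f_i$ is $M$-Lipschitz, then Assumption 3 holds with $\delta=2\sqrt{M\sigma_g}$.

*Proof.* The Hessian of $h=f_i-f$ is $2M$-Lipschitz. For a unit vector $u$ and $s>0$, the difference $\nabla h(x+su)-\nabla h(x-su)$ is within $2Ms^2$ of $2s\nabla^2h(x)u$. Hence $\|\nabla^2h(x)u\|\le\sigma_g/s+Ms$. Take the infimum over $s$, and use that $\nabla^2f$ is $M$-Lipschitz. ∎

**Lemma 3.** Let $\mu>0$ and $L\nu\le\sigma_g$. A FedAvg round with $K=\infty$ returns $x$ with $f(x)-f^*\le2\sigma_g^2/\mu$.

*Proof.* The minimizer $x_i^*$ of $f_i$ satisfies $\|\nabla f(x_i^*)\|\le\sigma_g$, so $f(x_i^*)-f^*\le\sigma_g^2/(2\mu)$. By convexity, the same bound holds at any average $y$ of such points. Conclude with the smoothness inequality

$$
f(x)-f^*\le2(f(y)-f^*)+L\|x-y\|^2. \tag{2}
$$

∎

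**Lemma 4.** Let $f$ be convex. Run Algorithm 2 with any $\lambda>0$, with $0\le A_0\le n^2/\lambda$, and with any routine in step 3. Put $r_t=\nabla f(x_{t+1})+\lambda(x_{t+1}-z_t)$. Suppose that

$$
\mathbb E\|r_t\|^2\le\tfrac14\lambda^2\,\mathbb E\|x_{t+1}-z_t\|^2+110s^2,\qquad \|\hat g(x_{t+1})-\nabla f(x_{t+1})\|_{L^2}\le s .
$$

Define

$$
\Psi_t=A_t(f(x_t)-f^*)+\tfrac12\|v_t-x^*\|^2,\qquad W_t=\mathbb E\Psi_t+\tfrac38\lambda\sum_{j<t}A_{j+1}\mathbb E\|x_{j+1}-z_j\|^2 .
$$

Then

$$
W_n\le C\Big(\mathbb E\Psi_0+\frac{n^3s^2+n^4L^2\nu^2}{\lambda^2}\Big),\qquad \mathbb Ef(x_n)-f^*\le\frac{8\lambda W_n}{n^2}.
$$

*Proof.* Each increment of $\sqrt{A_t}$ lies between $1/\sqrt{8\lambda}$ and $1/\sqrt{2\lambda}$. Thus $n^2/(8\lambda)\le A_n\le3n^2/\lambda$, which gives the second claim.

Write $g=\nabla f(x_{t+1})$ and $\hat g=\hat g(x_{t+1})$. Convexity and the update of $v_t$ give

$$
\Psi_{t+1}-\Psi_t\le A_{t+1}\langle g,x_{t+1}-z_t\rangle+\tfrac12a_t^2\|\hat g\|^2-a_t\langle\hat g-g,v_t-x^*\rangle .
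$$

For the first two terms, use

$$
2\lambda\langle g,x_{t+1}-z_t\rangle=\|r_t\|^2-\|g\|^2-\lambda^2\|x_{t+1}-z_t\|^2,\qquad \tfrac12a_t^2\|\hat g\|^2\le\frac{A_{t+1}}{2\lambda}\big(\|g\|^2+\|\hat g-g\|^2\big).
$$

In the third term, the sampling error has conditional mean zero. The reply error contributes at most

$$
a_tL\nu\|v_t-x^*\|\le a_t\Psi_t/A_n+a_tA_nL^2\nu^2/2 .
$$

Therefore

$$
W_{t+1}\le(1+a_t/A_n)W_t+56A_ns^2/\lambda+a_tA_nL^2\nu^2/2 .
$$

Unroll this using $\sum_ta_t\le A_n$. ∎

### B.2 Proof of Theorem 1

Let $\lambda=16\lambda_*\le32L$ and

$$
s=\sigma_g\sqrt{\chi/b}+(L+\lambda)\nu .
$$

For small $c$ we have $(L+\lambda)\nu\le\sigma_g$.

**Lemma 5.** For every $z$, the output $x$ of Correct$(z)$ satisfies

$$
\mathbb E\|\nabla f(x)+\lambda(x-z)\|^2\le\tfrac14\lambda^2\,\mathbb E\|x-z\|^2+110s^2 .
$$

*Proof.* Put $\rho=2\sigma_g/\lambda$, so that $\nu\le\rho/2$. The choice of $\lambda$ gives $\lambda I+\nabla^2f_i\succeq\frac\lambda2I$. For $\|x-y\|\le8\rho$ it also gives

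$$
\|\nabla^2f_i(x)-\nabla^2f(y)\|\le\min\{2L,\ \delta+8M\rho\}\le\lambda/8. \tag{3}
$$

By averaging, (3) holds with $f$ in place of $f_i$.

Let $G(x)=\nabla f(x)+\lambda x$, and define $G_i$ likewise. Their inverses are $(2/\lambda)$-Lipschitz. Since $G_i(P_i(w))=G(P(w))$, Assumption 2 gives

$$
\|G_i(P_i(w))-G_i(P(w))\|\le\sigma_g,\qquad\|P_i(w)-P(w)\|\le\rho. \tag{4}
$$

Corresponding points of the two segments in Lemma 1 are therefore within $\rho$ of each other. So $\|H_i-H\|\le\lambda/8$, however long the segments are.

*One correction.* Put $p=P(z)$ and $\ell=\|z-p\|$. Consider a correction from $x$ to $x^+$. Write $\hat g(x)=\nabla f(x)+e$ and $q=P(w)$. Then $\|e\|\le2\sigma_g$, $\|e\|_{L^2}\le s$ and $G(q)=G(x)+e$. In particular,

$$
\|q-x\|\le2\|e\|/\lambda\le2\rho .
$$

With $\xi=\pi-\Pi(z)$ and $\xi'=\hat\Pi(w)-\Pi(w)$,

$$
x^+-p=(x-q)+\big(\mathcal D(z)-\mathcal D(w)\big)+\xi-\xi'. \tag{5}
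$$

By (4), both $\xi$ and $\xi'$ have $L^2$ norm at most $2s/\lambda$. Also $\|\pi-p\|$ and $\|\hat\Pi(w)-q\|$ are at most $\rho+\nu$. Hence $\|x^+-p\|\le5\rho$ always.

*First correction.* Here $x=z$. Lemma 1 and (5) give

$$
\lambda\|x^+-p\|_{L^2}\le2s+\tfrac14(\lambda\ell+2s)+4s\le\tfrac14\lambda\ell+7s .
$$

*Second correction.* Now $\|x-p\|\le5\rho$ and $\lambda\|q-p\|_{L^2}\le\frac14\lambda\ell+9s$. The points $x$, $x^+$, $q$, $P_i(z)$ and $P_i(w)$ all lie within $8\rho$ of $p$.

Let $Q=\lambda I+\nabla^2f(p)$, and let $\tilde H$ be any mean of $\nabla^2f$ or $\nabla^2f_i$ over a segment in this ball. By (3),

$$
\|Q(\lambda I+\tilde H)^{-1}\|\le\tfrac54,\qquad\|(\lambda I+\tilde H)Q^{-1}\|\le\tfrac54 .
$$

Combining the first bound with $G(q)-G(x)=e$, Lemma 1 and (4), respectively, we get

$$
\|Q(x-q)\|\le\tfrac54\|e\|,\qquad \|Q(\mathcal D(z)-\mathcal D(w))\|\le\tfrac54\cdot\tfrac\lambda8\|q-p\|,\qquad \|Q\xi\|_{L^2},\ \|Q\xi'\|_{L^2}\le\tfrac54s .
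$$

The residual $r=\nabla f(x^+)+\lambda(x^+-z)$ equals $G(x^+)-G(p)$, so $\|r\|\le\frac54\|Q(x^+-p)\|$. By (5),

$$
\|r\|_{L^2}\le\tfrac{25}{16}\Big(3s+\tfrac18\big(\tfrac14\lambda\ell+9s\big)\Big)\le\tfrac1{20}\lambda\ell+6.5s .
$$

Finally, $\lambda\ell\le\lambda\|x^+-z\|+2\|r\|$. Hence $\|r\|_{L^2}\le\frac\lambda{18}\|x^+-z\|_{L^2}+7.3s$, and squaring proves the lemma. ∎

For convex losses, Lemmas 4 and 5 give

$$
\mathbb Ef(x_n)-f^*\le C\Big(\frac{\lambda\,\mathbb E\Psi_0}{n^2}+\frac{n\chi\sigma_g^2}{b\lambda}+\frac{n^2L^2\nu^2}{\lambda}\Big). \tag{6}
$$

**Strongly convex case.** Start from Lemma 3. Suppose a stage begins with expected error at most $\mathcal E$, where $\mathcal E>\epsilon$. Take $A_0=1/\mu$, so that $\mathbb E\Psi_0\le2\mathcal E/\mu$. For a large constant $C'$, choose

$$
n=\big\lceil C'\sqrt{\lambda/\mu}\,\big\rceil,\qquad b=1+\big\lfloor C'n\chi\sigma_g^2/(\lambda\mathcal E)\big\rfloor .
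$$

For small $c$, the right side of (6) is at most $\mathcal E/2$. The stage takes $\mathcal O\big(\sqrt{\lambda/\mu}+\chi\sigma_g^2/(\mu\mathcal E)\big)$ rounds. Sum over the $\mathcal O(\Gamma)$ stages.

**General convex case.** In (6), take $A_0=0$, $n=\lceil C'\sqrt{\lambda D^2/\epsilon}\,\rceil$ and $b=1+\lfloor C'n\chi\sigma_g^2/(\lambda\epsilon)\rfloor$.

**Non-convex case.** Set $z_t=x_t$. The function $f+\frac\lambda2\|\cdot-x_t\|^2$ is $\frac\lambda2$-strongly convex, and its minimum is at most $f(x_t)$. Thus

$$
f(x_{t+1})\le f(x_t)-\tfrac\lambda2\|x_{t+1}-x_t\|^2+\|r_t\|^2/\lambda .
$$

By Lemma 5, $\frac\lambda4\sum_t\mathbb E\|x_{t+1}-x_t\|^2\le F+110ns^2/\lambda$. The same lemma gives

$$
\mathbb E\|\nabla f(x_{t+1})\|^2\le\tfrac52\lambda^2\,\mathbb E\|x_{t+1}-x_t\|^2+220s^2 .
$$

The average over $t$ is at most $10\lambda F/n+1320s^2$. Take $n=\lceil20\lambda F/\epsilon\rceil$ and $b=1+\lfloor C'\chi\sigma_g^2/\epsilon\rfloor$. ∎

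### B.3 Proof of Theorem 2

Let $\Phi_K(x)$ be the exact FedAvg reply with $\eta=1/L$, and $\hat\Phi_K(x)$ the received one. For $K=0$ both equal $x$ and need no round.

In this section $\lambda$ is a parameter of the server alone. It is the smallest number $L/2^m$, with integer $m\ge0$, that is at least $\min\{L,\lambda_*\}$. Thus $\mu\le\lambda\le2\lambda_*$. Moreover, either $\lambda=L$, or both $\delta\le\lambda$ and $M\sigma_g\le\lambda^2$.

Local steps are nonexpansive, so for every $p$,

$$
\|y_{i,k}-p\|\le\|x-p\|+\tfrac kL\|\nabla f_i(p)\|. \tag{7}
$$

**Lemma 6.** For all $x$ and $p$, and $t=K/L>0$,

$$
f(\Phi_K(x))-f(p)\le\frac{\|x-p\|^2-\|\Phi_K(x)-p\|^2}{2t}+2\sigma_g^2t .
$$

*Proof.* Each local step decreases $f_i$ and satisfies

$$
f_i(y_{i,k+1})-f_i(p)\le\tfrac L2\big(\|y_{i,k}-p\|^2-\|y_{i,k+1}-p\|^2\big).
$$

Summing gives $f_i(y_{i,K})-f_i(p)\le(\|x-p\|^2-\|y_{i,K}-p\|^2)/(2t)$.

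By nonexpansiveness, each $y_{i,K}$ is within $\sigma_gt$ of the $K$-th gradient descent iterate for $f$. It is therefore within $2\sigma_gt$ of $\bar y=\Phi_K(x)$. By convexity,

$$
\operatorname{avg}_if_i(y_{i,K})\ge f(\bar y)+\operatorname{avg}_i\langle\nabla f_i(\bar y)-\nabla f(\bar y),\,y_{i,K}-\bar y\rangle\ge f(\bar y)-2\sigma_g^2t .
$$

Average the first bound over $i$ and apply Jensen's inequality. ∎

**Lemma 7.** Let $\lambda'=L/2^m$. Let $0\preceq H,H_k\preceq LI$ with $\|H_k-H\|\le\omega\le\lambda'/32$. Put $Q=H+\lambda'I$ and

$$
J_k=(I-H_{k-1}/L)\cdots(I-H_0/L),\qquad\mathcal P=\frac1L\sum_{j=0}^m2^jJ_{2^j-1}.
$$

Then $\mathcal M=Q^{1/2}\mathcal PQ^{1/2}$ satisfies $\|\mathcal M\|\le\frac92$ and $\langle u,\mathcal Mu\rangle\ge\frac12\|u\|^2$ for all $u$. For $m=0$, no bound on $\omega$ is needed.

*Proof.* Let $Z=I-H/L$, and let $\mathcal P_0$ be $\mathcal P$ with $Z^k$ in place of $J_k$. For an eigenvalue $h$ of $H$, the sum $\frac1L\sum_{k<2^m}(1-h/L)^k$ lies between $1/(h+\lambda')$ and $2/(h+\lambda')$. Grouping its terms dyadically gives

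$$
Q^{-1}\preceq\mathcal P_0\preceq4Q^{-1}.
$$

This settles $m=0$, where $\mathcal P=\mathcal P_0$.

For $k<2^m$, both $h(1-h/L)^{2k}$ and $\lambda'$ are at most $L/(k+1)$. Hence $\|Q^{1/2}Z^k\|\le\sqrt{2L/(k+1)}$. Telescoping in the two possible orders gives

$$
Z^k-J_k=\frac1L\sum_{j<k}(I-H_{k-1}/L)\cdots(I-H_{j+1}/L)(H_j-H)Z^j=\frac1L\sum_{j<k}Z^{k-1-j}(H_j-H)J_j .
$$

The first identity implies

$$
\|J_kQ^{1/2}\|\le\sqrt{2L/(k+1)}+\tfrac{2\omega}{L}\sqrt{2Lk}\le\tfrac{17}{16}\sqrt{2L/(k+1)} .
$$

The second then implies

$$
\|Q^{1/2}(J_k-Z^k)Q^{1/2}\|\le\tfrac{17}8\omega\sum_{j<k}\frac1{\sqrt{(k-j)(j+1)}}\le\tfrac{17}8\pi\omega\le8\omega .
$$

Therefore $\|Q^{1/2}(\mathcal P-\mathcal P_0)Q^{1/2}\|\le16\omega/\lambda'\le\frac12$. ∎

**Lemma 8.** Let $0<\tau\le\sigma_g$ and $L\nu\le\tau/(128\sqrt\kappa)$. Given $z$, put $\phi=f+\frac\lambda2\|\cdot-z\|^2$, $p=\arg\min\phi$ and $\ell=\|z-p\|$. Without knowing $\ell$, the server can find $x$ with $\|\nabla\phi(x)\|\le2\tau$ in

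$$
\mathcal O\Big(\Big(1+\frac{\lambda\ell}{\sigma_g}\Big)\log(2\kappa)\,\log\Big(2+\frac{L(\ell+\sigma_g/\lambda)}{\tau}\Big)\Big)
$$

FedAvg rounds.

*Proof.* **Start.** Set $x=\hat\Phi_{L/\lambda}(z)$, and fix $R=\|x-z\|+3\sigma_g/\lambda$. For the exact reply $y$, Lemma 6 gives

$$
\phi(y)-\phi(p)\le\tfrac\lambda2\big(\|y-z\|+2\sigma_g/\lambda\big)^2 .
$$

The function $\sqrt{\phi-\phi(p)}$ is $\sqrt L$-Lipschitz, and $3L\nu\le\sigma_g$. Hence

$$
\phi(x)-\phi(p)\le\lambda R^2/2. \tag{8}
$$

Any point satisfying (8) is within $R$ of $p$, so $\ell\le2R$. Since $\|\nabla f_i(p)\|\le\lambda\ell+\sigma_g$, inequality (7) gives $R\le3\ell+5\sigma_g/\lambda$.

Put $\omega=\delta+5MR$. Let $\lambda'=L/2^m$ be the smallest number of this form that is at least $\max\{\lambda,32\omega\}$. If there is none, take $\lambda'=L$. In either case $\lambda'/\lambda=\mathcal O(1+\lambda\ell/\sigma_g)$.

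**Iteration.** A gradient round gives $g=\nabla\phi(x)+e$ with $\|e\|\le L\nu$. Stop if $\|g\|\le\tau$. Otherwise compute

$$
v=\frac{\|g\|}{RL}\sum_{j=0}^m2^j\Big[\hat\Phi_{2^j-1}\big(x+Rg/\|g\|\big)-\hat\Phi_{2^j-1}(x)\Big]
$$

and replace $x$ by $x-v/200$. This takes $2m+1=\mathcal O(\log2\kappa)$ rounds.

**Progress.** Suppose $x$ satisfies (8). By (7), all local iterates stay within $5R$ of $p$. On this ball all Hessians are within $\omega$ of $H=\nabla^2f(p)$.

The difference of a client's two trajectories evolves by products $J_k$ as in Lemma 7, where $H_k$ is the mean of $\nabla^2f_i$ between the two $k$-th iterates. Thus $v$ is within $4\nu\|g\|/(R\lambda')$ of $\bar{\mathcal P}g$, where $\bar{\mathcal P}$ is the average of the clients' matrices $\mathcal P$. The conclusions of Lemma 7 survive averaging.

Let $u=Q^{-1/2}\nabla\phi(x)$, so that $\|u\|\ge\|g\|/(2\sqrt{2L})$. The error $e$ changes $Q^{1/2}v$ by at most $\frac92L\nu/\sqrt\lambda$. The other reply errors change it by at most $4\sqrt{2L}\,\nu\|g\|/(R\lambda')$. By the bound on $\nu$, each change is at most $\|u\|/8$. Hence

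$$
\langle\nabla\phi(x),v\rangle\ge\tfrac14\|u\|^2,\qquad\|Q^{1/2}v\|\le5\|u\| .
$$

On the ball we have $\frac{\lambda}{2\lambda'}Q\preceq\nabla^2\phi\preceq2Q$. This follows from $\omega\le\lambda'/32$, or directly if $\lambda'=L$. So, while the segment stays in the ball,

$$
\phi(x-\beta v)\le\phi(x)-(\beta/4-25\beta^2)\|u\|^2 .
$$

For $0\le\beta\le1/200$ this preserves (8). By continuity, the segment never reaches the boundary of the ball. The step therefore decreases $\phi$ by at least $\|u\|^2/1600$.

The lower bound on $\nabla^2\phi$ gives $\|u\|^2\ge\frac\lambda{\lambda'}(\phi(x)-\phi(p))$. Thus the gap contracts by the factor $1-\lambda/(1600\lambda')$. Since $\|\nabla\phi\|^2\le4L(\phi-\phi(p))$, the iteration stops after $\mathcal O\big(\frac{\lambda'}\lambda\log(2+LR/\tau)\big)$ steps. ∎

We now prove the theorem.

**Warm start.** Let $K=\lceil L/\sqrt{\lambda\mu}\,\rceil$. The map $\Phi_K$ is a contraction with factor at most $e^{-\sqrt{\mu/\lambda}}$. By Lemma 6 with $p=x^*$, its fixed point $\tilde x$ has error at most $4\sigma_g^2/\sqrt{\lambda\mu}$.

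The point from Lemma 3 is within $\mathcal O(\sigma_g/\mu)$ of $\tilde x$. Iterate $\hat\Phi_K$ from there. The reply errors accumulate to at most $2\sqrt\kappa\,\nu$. After $\mathcal O(\sqrt{\lambda/\mu}\log2\kappa)$ rounds, the distance to $\tilde x$ is at most $\sigma_g/L$. By (2), the error is then at most $9\sigma_g^2/\sqrt{\lambda\mu}$.

**Acceleration.** Run restarted stages of Algorithm 2 with $A_0=1/\mu$, $n=\lceil C'\sqrt{\lambda/\mu}\,\rceil$ and $b=1$. In step 3 use Lemma 8 with $\tau=c'\sqrt{\mu\epsilon}$. Choose $C'$ large, then $c'$ small, then $c$ small.

Consider a stage whose initial error bound $\mathcal E$ satisfies $\epsilon<\mathcal E\le9\sigma_g^2/\sqrt{\lambda\mu}$. Lemma 4 with $s=\tau$ shows that the stage halves this bound and that $W_n=\mathcal O(\mathcal E/\mu)$.

Put $\ell_t=\|z_t-P(z_t)\|$, which is at most $\|x_{t+1}-z_t\|+2\tau/\lambda$. Since $A_t\ge1/\mu$, the bound on $W_n$ gives $\sum_t\ell_t^2=\mathcal O(\mathcal E/\lambda)$. By Cauchy–Schwarz,

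$$
\sum_{t<n}\Big(1+\frac{\lambda\ell_t}{\sigma_g}\Big)\le n+\mathcal O\Big(\frac{\sqrt{n\lambda\mathcal E}}{\sigma_g}\Big)=\mathcal O(n).
$$

Also $\ell_t=\mathcal O(\sigma_g/\mu)$, so both logarithms in Lemma 8 are $\mathcal O(\Gamma+\log\kappa)$. There are $\mathcal O(\Gamma)$ stages, which gives the claimed bound. ∎

### B.4 Proof of Theorem 3

**The instances.** Let $2\mu\le\alpha\le L/8$, $\gamma=\sigma_g/4$ and $r=\gamma/\alpha$. Define

$$
\psi(y)=\gamma\sqrt{\|y\|^2+r^2}.
$$

This function is convex, $\gamma$-Lipschitz and $\alpha$-smooth. Its third derivative along any unit direction is at most $2\gamma/r^2$ in absolute value. A symmetric trilinear form attains its norm on the diagonal, so $\nabla^2\psi$ is $(2\alpha^2/\gamma)$-Lipschitz.

For $z\in\mathbb R^n$, let $(Bz)_k=z_k-z_{k+1}$. Let $B_0$ and $B_1$ consist of the even and odd rows of $B$. Put $q(x)=\frac\mu2\|x\|^2-\frac{\mu r}2z_1$. We use two instances:

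$$
\text{(I)}\qquad x=z,\qquad f_i(x)=q(x)+2\psi(B_{i\bmod2}\,z);
$$

$$
\text{(II)}\qquad x=(z,u),\qquad f_i(x)=q(x)+\psi(Bz,u)-\sigma_g\langle b_i,u\rangle .
$$

In (II), $u\in\mathbb R^{N/2}$ and the $b_i$ are the $N$ signed coordinate vectors.

We have $\|B\|\le2$ and $\|B_0\|,\|B_1\|\le\sqrt2$. So both instances satisfy Assumption 2, and their Hessians lie between $\mu I$ and $(\mu+4\alpha)I\preceq LI$. Their Hessians are $(64\alpha^2/\sigma_g)$-Lipschitz. We choose among them as follows.

- For part (a), use (I) with $\alpha=\min\{L,\sqrt{M\sigma_g}\}/8$.
- For part (b) with $\delta\le\sqrt{M\sigma_g}$, use (II) with the same $\alpha$. Its clients have identical $M$-Lipschitz Hessians.
- For part (b) with $\delta>\sqrt{M\sigma_g}$, use (I) with $\alpha=\min\{L,\delta\}/8$. Any two of its Hessians differ by at most $\delta$.

In part (b), Assumption 3 holds and $\alpha\ge c\lambda_*$ in both cases.

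**The minimizer.** Since $\|\nabla f(0)\|=\mu r/2$, we have $\|x^*\|\le r/2$. In (II), symmetry gives $u^*=0$. In both instances, stationarity reads

$$
\mu z^*+B^\top\operatorname{diag}(w)Bz^*=\tfrac{\mu r}2e_1,\qquad w_k\in[\alpha/2,\alpha].
$$

Summing these equations gives

$$
\sum_jz_j^*=r/2,\qquad w_k(z_k^*-z_{k+1}^*)=\mu\sum_{j>k}z_j^* .
$$

By backward induction, $z^*$ is positive and decreasing, so $z_1^*\ge r/(2n)$. Let $\theta=\sqrt{2\mu/\alpha}\le1$ and $V_k=z_k^*+\theta\sum_{j>k}z_j^*$. Then $V_k\le(1+2\theta)V_{k+1}$, and therefore

$$
z_n^*\ge\frac r{2n}e^{-2\theta n}.
$$

Take $n=\lfloor\Gamma/(8\theta)\rfloor$. Using $r\ge\sigma_g/L$, $n\le\Gamma\sqrt\kappa$ and $\Gamma\ge C\log\kappa$, we obtain

$$
\frac{\mu(z_n^*)^2}{\epsilon}\ge\frac{e^{\Gamma/2}}{16\Gamma^2\kappa^3}\ge32 .
$$

By strong convexity,

$$
|z_n|\le z_n^*/2\quad\Longrightarrow\quad f(x)-f^*\ge4\epsilon. \tag{9}
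$$

**Proof of (a).** For $m\ge1$, let $E_m$ be the subspace on which $z_j=0$ for all $j>m$. If a client in (I) does not hold row $m$ of $B$, its gradient and proximal maps preserve $E_m$. No client holds two consecutive rows. Hence after $T$ rounds all available oracle answers lie in $E_{T+1}$. By (9), $T\ge n-1$. ∎

For part (b), we show that a round advances only a short way along the chain.

**Lemma 9.** Let $h=\lceil\log_2(2\sigma_g/(\mu\nu))\rceil$. If $x,\Delta\in E_m$, then the exact average reply in (1) is within $\nu/2$ of $E_{m+h}$.

*Proof.* In (I), the reply lies in $E_{m+1}$ by the preceding argument. Consider (II). Put

$$
\beta=1-\eta(\mu+\lambda),\qquad t_k=\eta\sum_{j<k}\beta^j\le1/\mu .
$$

Call client $i$ *good* if the projection of $b_i$ onto the span of the $u$-parts of $x$ and $\Delta$ has norm at most $1/2$. This span has dimension at most two, so at most 16 clients are not good.

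For a good client, let $e$ be the normalized component of $b_i$ orthogonal to that span. Its iterates satisfy $\langle e,u_0\rangle=0$ and

$$
\langle e,u_{k+1}\rangle\ge\beta\langle e,u_k\rangle+\eta\big(\tfrac{\sqrt3}2\sigma_g-\gamma\big).
$$

Hence $\|u_k\|\ge2\gamma t_k$. At the $k$-th iterate, $\nabla\psi(Bz,u)=\alpha_k\cdot(Bz,u)$ for a scalar $\alpha_k\in[0,\alpha]$ with $\alpha_k\|u_k\|\le\gamma$. So a good client has $\alpha_kt_k\le1/2$.

Let $\zeta_k$ consist of the coordinates $z_{m+1},\dots,z_n$ of the $k$-th iterate. For every client,

$$
\zeta_0=0,\qquad\zeta_{k+1}=(\beta I-\eta\alpha_k\mathcal L)\zeta_k+\eta\varphi_ke_1 .
$$

Here $\mathcal L$ is the Laplacian of the path on these coordinates, and $\varphi_k=\alpha_k(z_m-z_{m+1})$ satisfies $|\varphi_k|\le\gamma$. Since $\eta(\mu+\lambda+4\alpha)\le1$, the matrix has nonnegative entries and spectrum in $[0,\beta]$. In particular, $\|\zeta_k\|\le\gamma/\mu$.

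Now use the norm $\|\zeta\|_*=\sum_{j\ge1}2^{j-1}|\zeta(j)|$. The weighted column sums of the matrix are at most $\beta+\eta\alpha_k$. Therefore

$$
\|\zeta_{k+1}\|_*\le(\beta+\eta\alpha_k)\|\zeta_k\|_*+\eta\gamma .
$$

For a good client, $\alpha_kt_k\le1/2$ and $t_{k+1}=\beta t_k+\eta$ give $\|\zeta_k\|_*\le2\gamma t_k$ by induction. The distance of the average reply from $E_{m+h}$ is thus at most

$$
2^{-h}\frac{2\gamma}\mu+\frac{16\gamma}{\mu N}\le\frac\nu2 .
$$

These bounds are uniform in $k$, so they also cover $K=\infty$. ∎

**Proof of (b).** Replace the variable $z$ by $x'\in\mathbb R^{d'}$ and set $z=U^\top x'$, where $U$ has uniformly random orthonormal columns $U_1,\dots,U_n$. The term $\frac\mu2\|x\|^2$ acts on the whole space, so the assumptions, (9) and Lemma 9 remain valid.

In the directions of $\mathbb R^{d'}$ orthogonal to all $U_j$, the reply agrees with $c_1x'+c_2\Delta'$, where $\Delta'$ is the corresponding part of $\Delta$. The scalars $|c_1|\le1$ and $|c_2|\le1/\mu$ do not depend on $U$.

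Put $m_t=1+th$, and suppose $m_T<n$. We simulate the reply in round $t+1$ as follows.

1. Let $x^\circ$ and $\Delta^\circ$ be the projections of the query onto $E_{m_t}$. Let $(\bar z,\bar u)$ be the $(z,u)$-coordinates of the exact reply to them.
2. Return $\bar u$ as the $u$-part.
3. As the $x'$-part, return $\sum_{j\le m_{t+1}}\bar z_jU_j$ plus the component of $c_1x'+c_2\Delta'$ orthogonal to $U_1,\dots,U_{m_t}$.

This answer depends only on the query and on $U_1,\dots,U_{m_{t+1}}$.

Let $\varepsilon_t=\|x-x^\circ\|+\|\Delta-\Delta^\circ\|/\mu$. Each local step contracts by $1-\eta(\mu+\lambda)$, so projecting the query changes the exact reply by at most $\varepsilon_t$. By Lemma 9, truncating $\bar z$ changes it by at most $\nu/2$. The linear term in step 3 adds at most $\varepsilon_t$ along the hidden columns. So the simulated answer is a legal reply whenever $\varepsilon_t\le\nu/4$.

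Run the server against the simulation. Its query in round $t+1$ is a function of its random seed and $U_1,\dots,U_{m_t}$. Given these, each later column is uniform on the unit sphere of a subspace of dimension at least $d'-n$. Hence

$$
\mathbb E\varepsilon_t\le2R\sqrt{n/(d'-n)} .
$$

In the same way, the output satisfies $\mathbb E|z_n|\le R/\sqrt{d'-n}$.

For large $d'$, Markov's inequality shows that with probability at least $1/2$, all simulated answers are legal and the output has $|z_n|\le z_n^*/2$. Fix a $U$ for which this holds with probability at least $1/2$ over the seed. Let the adversary return the simulated answer when it is legal, and the exact reply otherwise. By (9), the expected error is at least $2\epsilon$.

A server with expected error at most $\epsilon$ must therefore have $m_T\ge n$. This means $T\ge(n-1)/h$, which is the stated bound. ∎
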